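# Balancing Classifier Gains: Optimal Exponential Tails and Attainable Error Exponents in Non-parametric Change Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Londschien (2019) showed that a consistent classifier yields a consistent estimate of a single change point. We study how fast the error probability can decay. We propose to estimate the change point by the position at which the classifier gains on its two sides balance. With any consistent classifier, the error has an exponential tail with every rate below twice the Bhattacharyya distance. No estimator achieves a rate above this value, even if it knows both distributions. For errors proportional to the sample size, we obtain a closed-form exponent that holds for all distributions and all tolerances at once. We also characterize all attainable lower semicontinuous error exponents, allowing several change points.

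# 1 Introduction

A change point estimator is judged by the probability that it misses the change by more than a given tolerance. Consistency says that this probability vanishes when the tolerance is a fixed fraction of the sample size $n$. We ask for its exponential rate of decay when the observations are independent and their distributions are unknown.

For known distributions, the study of the maximum likelihood estimator goes back to Hinkley (1970). Yadav et al. (2026) give finite-sample bounds at a prescribed tolerance in terms of the Chernoff information. Puhalskii and Spokoiny (1998) develop a general minimax theory for large deviations.

Among non-parametric methods, Carlstein (1988) obtains exponential error bounds and Dümbgen (1991) an error of $\mathcal O_P(1)$ observations. An estimator based on Hamiltonian paths (arXiv:2612.23958) also has exponential tails. Dandapanthula and Ramdas (2025) and Hore and Ramdas (2026) localize changes through tests of exchangeability. The latter attain the optimal order at a fixed confidence level when given the true likelihood ratio. He et al. (2020) find sharp large deviation results in a different model, with a finite alphabet, labeled training sequences and an option to abstain.

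Londschien (2019) introduced a gain based on predicted class probabilities. Theorem 4 of that thesis states that its maximizer is consistent whenever the classifier is. Londschien et al. (2023) assume uniform consistency at the observations and bound the error by $\mathcal O(\log(n)/d_{TV}^4)$ with probability tending to one. Further rates for learned scores are given by Kanrar et al. (2024) and Qian et al. (2024). To our knowledge, none of these works identifies the best tail rate, or the attainable exponents, for unknown distributions.

## 1.1 Our Contribution

Let the distribution change from $P_1$ to $P_2$ at $\alpha^0=\lfloor\tau n\rfloor$, and let $B=-\log\int\sqrt{dP_1\,dP_2}$ be the Bhattacharyya distance. We keep the form of the classifier gain, but replace its maximization by a balancing rule that takes no tolerance as input.

- With a consistent classifier, for every $g<2B$ there are $A,\varepsilon_0>0$ such that
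$$\mathbb P(|\hat\alpha-\alpha^0|>r)\le Ae^{-gr}\qquad\text{for all }1\le r\le\varepsilon_0n$$
(Theorem 5a). This removes the factor $\log n$ and gives exponential consistency. The constant $2B$ is optimal for every pair $P_1,P_2$ (Theorem 6a).
- After adding a fixed list of step functions to the classifiers, we obtain an explicit exponent for every tolerance $\varepsilon n$, assuming only $P_1\ne P_2$ (Theorem 5b). For bounded log-likelihood ratios and small fixed $\varepsilon$, it is exact and cannot be improved without a loss elsewhere (Theorem 6b).
- With several change points, a lower semicontinuous exponent is attainable if and only if it satisfies a two-point inequality (Theorem 7).

For $\mathcal N(0,1)$ against $\mathcal N(1,1)$ we have $2B=1/4$. This is twice the classical tail rate $1/8$ of the maximum likelihood estimator that knows both densities.

Section 2 introduces the gain and the two-point bound. Section 3 presents the estimators and the results. Proofs are in Appendix A.

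# 2 Change Point Detection Methodologies

A *setup* $\vartheta=(\tau,P_1,\dots,P_K)$ consists of boundaries $0=\tau_0<\dots<\tau_K=1$ and distributions on $\mathbb R^p$ with $P_k\neq P_{k+1}$. Write $P(t)=P_k$ for $t\in(\tau_{k-1},\tau_k]$. Under $\mathbb P_\vartheta$, the observations $X_i\sim P(i/n)$, $i=1,\dots,n$, are independent.

For distributions $P,Q$ with densities $p,q$ relative to a common measure, set
$$\rho_\lambda(P,Q):=\int p^\lambda q^{1-\lambda},\qquad \angle(P,Q):=\arccos\rho_{1/2}(P,Q),\qquad b(x):=-\log\cos x .$$
As the angle between the unit vectors $\sqrt p$ and $\sqrt q$, the quantity $\angle$ satisfies the triangle inequality. For a single change we write $\tau$ for $\tau_1$ and $\theta^0:=\angle(P_1,P_2)$, so that $B=b(\theta^0)$.

Our exponents are expressed through
$$\Psi(w,h,\theta):=2\min_{x,y\ge0,\ x+y=\theta}\{w\,b(x)+h\,b(y)\},\qquad w,h>0,\quad 0<\theta\le\pi/2. \tag{2.1}$$
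By strict convexity, the minimizer is determined by $w\tan x=h\tan y$. Explicitly,
$$x=\frac{\theta-\varphi}2,\qquad y=\frac{\theta+\varphi}2,\qquad \varphi=\arcsin\Big(\frac{w-h}{w+h}\sin\theta\Big). \tag{2.2}$$
Thus $\Psi$ is positive, finite, continuous and non-decreasing in each argument. It is symmetric and homogeneous of degree one in $(w,h)$. Since $2hb(y)\le\Psi\le2hb(\theta)$, Equation (2.2) gives
$$\Psi(w,h,\theta)/h\to2b(\theta)\qquad\text{as }h/w\to0. \tag{2.3}$$
By the triangle inequality, for $P\neq Q$ and any distribution $P'$,
$$w\,b(\angle(P,P'))+h\,b(\angle(Q,P'))\ge\tfrac12\Psi(w,h,\angle(P,Q)). \tag{2.4}$$

## 2.1 The Case of Two Known Setups

For setups $\vartheta,\vartheta'$ define the concave function
$$f_{\vartheta,\vartheta'}(\lambda):=-\int_0^1\log\rho_\lambda(P(t),P'(t))\,dt,\qquad0<\lambda<1 .$$
The following form of Chernoff's theorem limits how well the two setups can be told apart.

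**Lemma 1.** *Let $c,c'\ge0$, and let $A_n,A_n'$ be events whose union is the whole sample space. Then*
$$\liminf_{n\to\infty}\frac1n\log\Big(e^{nc}\,\mathbb P_\vartheta(A_n)+e^{nc'}\,\mathbb P_{\vartheta'}(A_n')\Big)\ge-\sup_{0<\lambda<1}\big\{f_{\vartheta,\vartheta'}(\lambda)-\lambda c-(1-\lambda)c'\big\}.$$

## 2.2 The Non-parametric Case

We represent a binary classifier by a *score*, a bounded measurable function $\psi:\mathbb R^p\to\mathbb R$ that acts as the logit of the second class. Let $\sigma(z)=1/(1+e^{-z})$. The gain of splitting the segment $(u,v]$ at $u<s<v$ is
$$G^{(u,v]}(s;\psi):=\log\binom{v-u}{s-u}+\sup_{c\in\mathbb R}\Big\{\sum_{i=u+1}^s\log\sigma(-\psi(X_i)-c)+\sum_{i=s+1}^v\log\sigma(\psi(X_i)+c)\Big\}.$$
This is the gain (2.5) of Londschien (2019), without the factor $1/n$ and with two alterations. The intercept is refitted, and a binomial coefficient replaces its entropy approximation.

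We measure the quality of a score by
$$R(\psi):=\big(\mathbb E_{P_1}[e^{\psi}]\;\mathbb E_{P_2}[e^{-\psi}]\big)^{1/2}.$$
This is the exponential risk of boosting with an optimized intercept. Its infimum is $\cos\theta^0$, approached by *half* the Bayes logit (Friedman et al., 2000).

**Lemma 2.** *Let $\psi$ be a fixed score and write $G=G^{(u,v]}(s;\psi)$, $w=s-u$ and $h=v-s$.*

*(a) Changing one value $\psi(X_i)$ by $z$ changes $G$ by at most $|z|$.*

*(b) If $X_{u+1},\dots,X_v$ are i.i.d., then $\mathbb E[e^{G}]\le1$.*

*(c) If the observations follow $P_1$ on $(u,s]$ and $P_2$ on $(s,v]$, and $R(\psi)\le\cos\theta$ for some $\theta\in(0,\pi/2)$, then*
$$\mathbb E[e^{-G}]\le\sqrt{8\min(w,h)}\;e^{-\Psi(w,h,\theta)}.$$

Part (b) is the familiar permutation argument for e-values. Parts (b) and (c) can be multiplied when they concern disjoint segments, which motivates our search.

# 3 Implementation in Practice

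## 3.1 The Balanced Search

With a single change, at least one side of every position $t$ is homogeneous. We therefore compare the best gain to the left of $t$ with the best gain to its right. Weighing the evidence against homogeneity on the two sides is also the idea behind the conformal method of Dandapanthula and Ramdas (2025).

A *library* is a finite family of scores $\psi_j$ with weights $\omega_j>0$, where $\sum_j\omega_j\le1$, and integer sizes $m_j\ge2$. We require that $|\psi_j|\le\frac12\log m_j$ and that $\psi_j$ is trained on a deterministic set $F_j$ of at most $m_j$ indices. Training may use independent randomness, and $F_j$ may be empty. Define the penalty
$$\operatorname{pen}_j(h):=2m_j\log m_j+\log\frac{h(h+1)}{\omega_j}.$$
Its first term pays for evaluating scores on their training data, in the spirit of sample compression (Littlestone and Warmuth, 1986).

**Algorithm 1: The Balanced Search**

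**Input:** Observations $X_1,\dots,X_n$ and a library.

**Step 1:** For $t=1,\dots,n-1$ compute, with $\max\varnothing=-\infty$,
$$H_-(t):=\max_{j,\ 0<s<t}\big\{G^{(0,t]}(s;\psi_j)-\operatorname{pen}_j(t-s)\big\},$$
$$H_+(t):=\max_{j,\ t<s<n}\big\{G^{(t,n]}(s;\psi_j)-\operatorname{pen}_j(s-t)\big\}.$$

**Step 2:** Return $\hat\alpha:=\min\{t:H_-(t)\ge H_+(t)\}$.

The minimum exists because $H_+(n-1)=-\infty$. The following finite-sample bound shows that one good score in the library suffices.

**Proposition 3.** *Let there be a single change at $\alpha^0\in\{1,\dots,n-1\}$. For every integer $r\ge1$, every $\theta\in(0,\pi/2)$ and every non-empty deterministic set $J$ of library indices,*
$$\mathbb P(\hat\alpha>\alpha^0+r)\le\mathbb P\Big(\min_{j\in J}R(\psi_j)>\cos\theta\Big)+6\sum_{j\in J}\frac{m_j^{4m_j}}{\omega_j}\sum_{h=r}^nh^3e^{-\Psi(\alpha^0,h,\theta)}.$$
*The same bound holds for $\mathbb P(\hat\alpha<\alpha^0-r)$ with $n-\alpha^0$ as the first argument of $\Psi$.*

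## 3.2 Choice of Classifier

Fix an initial split $s_0\in(0,1)$. Given a series of length $m$, label its first $\lfloor s_0m\rfloor$ observations as class 1 and the others as class 2. Let $\hat p_m(x)$ be the resulting predicted probability of class 2. Its population counterpart is $p^\infty(x)=\mathbb P(T>s_0\mid X=x)$, where $T$ is uniform on $(0,1)$ and $X\sim P(T)$.

We call the classifier *consistent* if
$$\int|\hat p_m-p^\infty|\,d(P_1+P_2)\to0\quad\text{in probability}$$
whenever the series changes from $P_1$ to $P_2$ at $\tau m+\mathcal O(1)$. This is the hypothesis of Theorem 4 of the thesis, read in the usual $L^1$ sense and allowing for rounding. No rate is assumed.

Under this hypothesis alone, a single fit cannot guarantee any rate for the error probability. A classifier that returns a useless output with slowly vanishing probability is still consistent. We therefore train on many disjoint subsamples.

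**Learned scores.** Let $2\le M_n\le n$ tend to infinity. For $2\le m\le M_n$ and $1\le i\le n/m$, train the classifier, with independent randomness, on the series with indices
$$\lfloor(l-1)n/m\rfloor+i,\qquad l=1,\dots,m.$$
For fixed $m$ these training sets are disjoint. To correct for the initial split, define
$$\Lambda_t(q):=\begin{cases}(1-t)q/(1-s_0),&t\le s_0,\\ 1-t(1-q)/s_0,&t>s_0.\end{cases}$$
For each $t\in\{\frac1m,\dots,\frac{m-1}m\}$ and $\kappa\in\{2,\dots,m\}$, clip $\Lambda_t(\hat p_m)$ to $[\frac1{\kappa+1},\frac\kappa{\kappa+1}]$ and take half its logit. Give this score size $m$ and weight $1/(m^3(m+1)i(i+1))$.

**Fixed scores.** Enumerate the finite rational linear combinations of indicators of dyadic cubes, and keep the first $n$. Give the $j$-th the weight $1/(2j(j+1))$ and the smallest admissible size.

The weights of each family sum to at most $1/2$, so the families can be used alone or together.

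**Lemma 4.** *Let $0<\theta<\theta^0$.*

*(a) Some score in the enumeration of fixed scores has $R(\psi)\le\cos\theta$.*

*(b) Let the classifier be consistent and let $\delta>0$. There is an $m$ such that, for all large $n$ and all $|\alpha^0-\tau n|\le\sqrt n$, each training set of size $m$ yields a score with $R(\psi)\le\cos\theta$ with probability at least $1-\delta$.*

## 3.3 A Proposal for Prescribed Exponents

Our second estimator serves to decide which exponents can be attained at all. Fix $K_{\max}$ and a probability measure $\mu$ on $\mathbb R^p$. Let $\mathcal M$ be the set of setups with $K\le K_{\max}$ whose distributions have $\mu$-densities. For Gaussian $\mu$, these are all setups with Lebesgue densities. Let $d(\tau,\tau'):=\max_k|\tau_k-\tau_k'|$ if the numbers of segments agree, and $d(\tau,\tau'):=\infty$ otherwise.

A *target* is a lower semicontinuous function $E:\mathcal M\times(0,\infty)\to[0,\infty)$. Here setups converge if their boundaries converge in $d$ and their distributions converge in total variation. A sequence of estimators $\hat\tau$ *attains* $E$ if
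$$\limsup_{n\to\infty}\frac1n\log\mathbb P_\vartheta\big(d(\hat\tau,\tau)>\varepsilon\big)\le-E(\vartheta,\varepsilon)\qquad\text{for all }\vartheta\in\mathcal M,\ \varepsilon>0.$$
Open submodels, such as those with a strict lower bound on the spacing or the jump size, are covered by setting $E=0$ outside them.

Take nested partitions of $\mathbb R^p$ that generate the Borel sets, the $n$-th having $L_n=o(n/\log n)$ cells. Let $\ell(\vartheta)$ be the log-probability under $\vartheta$ of the observed sequence of cells. When maximized over the distributions, this is the unnormalized gain of the histogram classifier, up to a term that does not depend on the segmentation.

**Algorithm 2: The Search with a Target**

**Step 1:** Call $(\vartheta,\varepsilon)\in\mathcal M\times(0,\infty)$ a candidate if $n\tau$ has integer entries and the $\mu$-densities are constant on the cells. Its value is $\ell(\vartheta)+nE(\vartheta,\varepsilon)$.

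**Step 2:** Say that two candidates conflict if $d(\tau,\tau')>\varepsilon+\varepsilon'$. Retain each candidate whose value is strictly larger than that of every candidate conflicting with it.

**Step 3:** Return $\hat\tau_k:=\sup\max(\tau_k-\varepsilon,0)$ for $0<k<K$, where the supremum runs over the retained candidates. If there are none, return any segmentation.

Retained candidates cannot conflict with each other, so they share the same $K$. Adding the desired exponent to the log-likelihood follows Feder and Merhav (2002). Estimation by pairwise comparisons follows Le Cam and Birgé (see Birgé, 2006).

## 3.4 Theoretical Results

Our main result strengthens the conclusion of Theorem 4 of Londschien (2019).

**Theorem 5.** *Let $P_1\ne P_2$ be distributions on $\mathbb R^p$, let $\tau\in(0,1)$, and let $\hat\alpha$ be the output of Algorithm 1.*

*(a) Suppose that the library contains the learned scores of a consistent classifier, or the fixed scores. For every $0<g<2B$ there are $A,\varepsilon_0,n_0>0$ such that*
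$$\mathbb P(|\hat\alpha-\alpha^0|>r)\le Ae^{-gr} \tag{3.1}$$
*for all $n\ge n_0$, all change points with $|\alpha^0-\tau n|\le\sqrt n$ and all integers $1\le r\le\varepsilon_0n$.*

*(b) Suppose that the library contains the fixed scores, and let $\alpha^0=\lfloor\tau n\rfloor$. For every $\varepsilon>0$,*
$$\begin{aligned}\limsup_{n\to\infty}\tfrac1n\log\mathbb P(\hat\alpha/n\ge\tau+\varepsilon)&\le-\Psi(\tau,\varepsilon,\theta^0),\\ \limsup_{n\to\infty}\tfrac1n\log\mathbb P(\hat\alpha/n\le\tau-\varepsilon)&\le-\Psi(1-\tau,\varepsilon,\theta^0).\end{aligned} \tag{3.2}$$

For $\mathcal N(0,1)$ against $\mathcal N(1,1)$ with $\tau=1/2$ and $\varepsilon=0.1$, the exponent in (3.2) is about $0.020$. Maximum likelihood with known densities has exponent $\varepsilon/8=0.0125$.

**Theorem 6.** *Let $P_1\neq P_2$ and $\tau\in(0,1)$.*

*(a) No estimator, even one that knows $P_1$ and $P_2$, satisfies the conclusion of Theorem 5a for any $g>2B$.*

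*(b) Suppose that $P_1$ and $P_2$ are equivalent with bounded $\log(dP_1/dP_2)$. There is $\varepsilon_1>0$ with the following property. If an estimator satisfies (3.2) for all single change setups and all tolerances, then at $(\tau,P_1,P_2)$ and every $\varepsilon<\varepsilon_1$ both limits in (3.2) exist and equality holds.*

Part (a) concerns bounds that hold for all $r$ at once. It does not exclude that an estimator tuned to one tolerance does better at that tolerance. The next theorem describes such trade-offs, both between tolerances and between setups.

**Theorem 7.** *For a target $E$, the following are equivalent.*

*(i) Some sequence of estimators attains $E$.*

*(ii) Whenever $\vartheta,\vartheta'\in\mathcal M$ and $d(\tau,\tau')>\varepsilon+\varepsilon'$,*
$$\sup_{0<\lambda<1}\big\{f_{\vartheta,\vartheta'}(\lambda)-\lambda E(\vartheta,\varepsilon)-(1-\lambda)E(\vartheta',\varepsilon')\big\}\ge0.$$

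*(iii) Algorithm 2 attains $E$.*

This yields an explicit guarantee for multiple change points, a case that the thesis leaves open.

**Corollary 8.** *Let the number of segments $K\ge2$ be known, and write $\Delta=\min_k(\tau_k-\tau_{k-1})$. One estimator attains*
$$E(\vartheta,\varepsilon)=\min_{0<k<K}\Psi\big(\Delta/4,\ \min(\varepsilon,\Delta/4),\ \angle(P_k,P_{k+1})\big)$$
*for all $\vartheta\in\mathcal M$ with $K$ segments and all $\varepsilon>0$.*

By (2.3), the slope of this exponent at $\varepsilon=0$ is twice the smallest Bhattacharyya distance between neighboring segments.

# 4 Conclusion

Balancing the gains turns any consistent classifier into a change point estimator with the optimal exponential tail. For errors proportional to $n$, two-point bounds are the only obstruction to a lower semicontinuous exponent.

The results have limits. The asymptotic statements keep the distributions fixed, and their constants are not uniform. The bound (3.2) relies on the fixed scores, and we prove its exactness only under the conditions of Theorem 6b. Algorithm 1 needs polynomially many fits and gain evaluations, while we make no computational claim for Algorithm 2. We have not studied either algorithm in simulations.

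# A Proofs

**Proof of Lemma 1.** Chernoff's theorem, in the form of Nussbaum and Szkoła (2009, Theorem 2.1), states that for arbitrary probability measures $\nu,\nu'$,
$$\lim_{N\to\infty}\frac1N\log\int\min(d\nu^{\otimes N},d\nu'^{\otimes N})=\inf_{0<\lambda<1}\log\rho_\lambda(\nu,\nu'). \tag{A.1}$$
It extends to finite measures. Indeed, scale both by a common factor to have mass at most one, and put the missing masses on two different new points.

The boundaries of $\vartheta$ and $\vartheta'$ cut $(0,1]$ into intervals of lengths $w_i>0$. On the $i$-th interval the two setups have constant distributions $Q_i$ and $Q_i'$. If some pair is mutually singular, then $f:=f_{\vartheta,\vartheta'}\equiv\infty$ and there is nothing to prove. Otherwise $f$ is finite, non-negative and concave, hence bounded.

Fix an integer $M$. Put $a_i=\lfloor Mw_i\rfloor+1$, $N=\lceil n/M\rceil$ and
$$\nu=e^{Mc}\bigotimes_iQ_i^{\otimes a_i},\qquad\nu'=e^{Mc'}\bigotimes_iQ_i'^{\otimes a_i}.$$
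For large $n$, the $i$-th interval contains at most $Na_i$ observations, so the sample is a marginal of $N$ such blocks. Hence
$$e^{nc}\,\mathbb P_\vartheta(A_n)+e^{nc'}\,\mathbb P_{\vartheta'}(A'_n)\ge e^{-M(c+c')}\int\min(d\nu^{\otimes N},d\nu'^{\otimes N}).$$
By (A.1), the limit inferior in the lemma is at least
$$-\sup_\lambda\{k_Mf(\lambda)-\lambda c-(1-\lambda)c'\},\qquad k_M:=\max_i\frac{a_i}{Mw_i}.$$
As $M\to\infty$ we have $k_M\to1$, which gives the claim. □

**Proof of Lemma 2.** Part (a) holds because $\log\sigma$ is 1-Lipschitz.

(b) Write $z_i=\psi(X_i)$. For $S\subseteq(u,v]$ put
$$L_S(c)=\prod_{i\in S}e^{z_i+c}\Big/\prod_{i=u+1}^v(1+e^{z_i+c}).$$
These numbers sum to one over all $S$, and $e^G=\binom{w+h}h\sup_cL_{(s,v]}(c)$. For every $c$,
$$L_{(s,v]}(c)\le\frac{L_{(s,v]}(c)}{\sum_{|S|=h}L_S(c)}=\frac{\exp(\sum_{i=s+1}^vz_i)}{\sum_{|S|=h}\exp(\sum_{i\in S}z_i)}.$$
The right side does not depend on $c$. By exchangeability, its expectation is $1/\binom{w+h}h$.

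(c) Let $x,y$ be as in (2.2) and put $\xi=\sin x/\sin y$. Choose the deterministic $c$ with $\mathbb E_{P_1}[e^{\psi+c}]=R(\psi)\xi$. Then $\mathbb E_{P_2}[e^{-\psi-c}]=R(\psi)/\xi$, and independence gives
$$\mathbb E[e^{-G}]\le\binom{w+h}h^{-1}(1+\xi\cos\theta)^w(1+\xi^{-1}\cos\theta)^h.$$
By Cover and Thomas (2006, Lemma 17.5.1),
$$\binom{w+h}h^{-1}\le\sqrt{\frac{8wh}{w+h}}\Big(\frac w{w+h}\Big)^w\Big(\frac h{w+h}\Big)^h.$$
From $w\tan x=h\tan y$ and $\sin y=\sin\theta\cos x-\cos\theta\sin x$ we obtain
$$\frac w{w+h}=\frac{\cos x\sin y}{\sin\theta},\qquad1+\xi\cos\theta=\frac{\cos x\sin\theta}{\sin y}.$$
Their product is $\cos^2x$. In the same way, $\frac h{w+h}(1+\xi^{-1}\cos\theta)=\cos^2y$. The claim follows from $(\cos x)^{2w}(\cos y)^{2h}=e^{-\Psi(w,h,\theta)}$. □

**Proof of Proposition 3.** Let $t=\alpha^0+h<n$ with $h\ge1$, and fix $j\in J$. Write $\mathcal G_j=\{R(\psi_j)\le\cos\theta\}$. If $H_+(t)\ge H_-(t)$, there are $k$ and $s>t$ with
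$$G^{(t,n]}(s;\psi_k)-G^{(0,t]}(\alpha^0;\psi_j)\ge\operatorname{pen}_k(s-t)-\operatorname{pen}_j(h). \tag{A.2}$$

Fix $k$ and $s$. Replace the observations in $F_j\cup F_k$ by independent copies, without retraining. The new series has the law of the original one and is independent of $(\psi_j,\psi_k)$. Let $\tilde G_+$ and $\tilde G_-$ be the two gains in (A.2) evaluated on the new series. By Lemma 2a, the replacement changes their difference by at most
$$(m_j+m_k)\log\max(m_j,m_k)\le2m_j\log m_j+2m_k\log m_k.$$
Thus (A.2) implies
$$e^{\tilde G_+-\tilde G_-}\ge\frac{(s-t)(s-t+1)}{\omega_k}\cdot\frac{\omega_j}{m_j^{4m_j}\,h(h+1)}.$$

Given the two scores, $\tilde G_+$ and $\tilde G_-$ are independent, and the segment $(t,n]$ is i.i.d. On $\mathcal G_j$, parts (b) and (c) of Lemma 2 therefore bound the conditional expectation of the left side by $\sqrt{8h}\,e^{-\Psi(\alpha^0,h,\theta)}$. Apply Markov's inequality and sum over $k$ and $s$. Since
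$$\sum_{k,s}\frac{\omega_k}{(s-t)(s-t+1)}\le1\qquad\text{and}\qquad h(h+1)\sqrt{8h}\le6h^3,$$
we get
$$\mathbb P\big(\mathcal G_j,\ H_+(t)\ge H_-(t)\big)\le6\,\frac{m_j^{4m_j}}{\omega_j}\,h^3e^{-\Psi(\alpha^0,h,\theta)}.$$

For $t=\alpha^0-h\ge1$, the segment $(0,t]$ is i.i.d., and $\alpha^0$ splits $(t,n]$ into parts of lengths $h$ and $n-\alpha^0$. The same argument gives the same bound for $\mathbb P(\mathcal G_j,\ H_-(t)\ge H_+(t))$, with exponent $\Psi(h,n-\alpha^0,\theta)=\Psi(n-\alpha^0,h,\theta)$.

If $\hat\alpha>\alpha^0+r$, then $H_+(\alpha^0+r)>H_-(\alpha^0+r)$. If $\hat\alpha<\alpha^0-r$, then $H_-(\alpha^0-h)\ge H_+(\alpha^0-h)$ for some $h>r$. A union bound over $j\in J$ and $h$ finishes the proof. □

**Proof of Lemma 4.** Let $p_1,p_2$ be densities relative to $P_1+P_2$, and put
$$\eta=\frac{(1-\tau)p_2}{\tau p_1+(1-\tau)p_2}.$$
Let $\psi^\kappa$ be half the logit of $\eta$ after clipping to $[\frac1{\kappa+1},\frac\kappa{\kappa+1}]$. Then $e^{\psi^\kappa}\le1+\sqrt{\eta/(1-\eta)}$, which is $P_1$-integrable. Dominated convergence, and the symmetric argument under $P_2$, give as $\kappa\to\infty$
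$$\mathbb E_{P_1}[e^{\psi^\kappa}]\to\sqrt{\tfrac{1-\tau}\tau}\cos\theta^0,\qquad\mathbb E_{P_2}[e^{-\psi^\kappa}]\to\sqrt{\tfrac\tau{1-\tau}}\cos\theta^0.$$
Fix $\kappa$ with $R(\psi^\kappa)<\cos\theta$. On uniformly bounded sets of scores, $R$ is continuous in $L^1(P_1+P_2)$. Part (a) follows because $\psi^\kappa$ is an $L^1$ limit of uniformly bounded rational dyadic step functions.

For (b), note that $p^\infty=\frac{1-s_0}{1-\tau}\eta$ if $\tau\le s_0$, and $1-p^\infty=\frac{s_0}\tau(1-\eta)$ otherwise. In both cases $\Lambda_\tau(p^\infty)=\eta$. Take $t=\lfloor\tau m\rfloor/m$. Consistency gives $\Lambda_t(\hat p_m)\to\eta$ in $L^1$, in probability. The clipped logit is Lipschitz, so the score with parameters $(t,\kappa)$ converges to $\psi^\kappa$ in the same sense.

This convergence is uniform over change points within distance two of $\tau m$, as one sees by choosing the worst of them for each $m$. Fix $m\ge\kappa$ for which the score has risk at most $\cos\theta$ with probability at least $1-\delta$ in all these cases. Each training set of size $m$ contains $\lfloor m\alpha^0/n\rfloor$ or $\lfloor m\alpha^0/n\rfloor+1$ observations from $P_1$. For large $n$, both numbers are within distance two of $\tau m$. □

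**Proof of Theorem 5.** (a) Choose $\theta<\theta^0$ and $g'$ with $g<g'<2b(\theta)$. For large $n$, both $\alpha^0$ and $n-\alpha^0$ exceed $n\min(\tau,1-\tau)/2$. By (2.3) and monotonicity, there is $\zeta>0$ such that
$$\Psi(w,h,\theta)\ge g'\min(h,\zeta n)\qquad\text{for }w\in\{\alpha^0,n-\alpha^0\}\text{ and all }h\ge1.$$
The sum over $h$ in Proposition 3 is therefore at most $\mathcal O(r^3e^{-g'r})+n^4e^{-g'\zeta n}$.

For learned scores, take $m$ from Lemma 4b with $\delta=e^{-g}$, and set $\varepsilon_0=\min(\zeta,1/m)$. For $r\le\varepsilon_0n$, let $J$ index the scores from the first $r$ training sets of size $m$. These sets are independent, so the first term in Proposition 3 is at most $e^{-gr}$. Moreover, $\sum_{j\in J}m_j^{4m_j}/\omega_j=\mathcal O(r^3)$.

For fixed scores, set $\varepsilon_0=\min(\zeta,1)$ and let $J$ consist of the score from Lemma 4a. The first term then vanishes, and the sum over $J$ is a constant.

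In both cases,
$$\mathbb P(|\hat\alpha-\alpha^0|>r)\le2e^{-gr}+\mathcal O(r^6e^{-g'r})+\mathcal O(n^7e^{-g'\zeta n}),$$
with constants independent of $n$, $r$ and $\alpha^0$. Since $g<g'$ and $r\le\zeta n$, this is $\mathcal O(e^{-gr})$.

(b) Fix $\theta<\theta^0$ and let $J$ consist of the score from Lemma 4a. Apply Proposition 3 with $r=\lfloor\varepsilon n\rfloor-2$. The first probability in (3.2) is $\mathcal O(n^4e^{-\Psi(\alpha^0,r,\theta)})$, and $\Psi(\alpha^0,r,\theta)/n\to\Psi(\tau,\varepsilon,\theta)$. The second is treated likewise. Now let $\theta\uparrow\theta^0$. □

**Proof of Theorem 6.** (a) Suppose that (3.1) holds for some $g$, and let $0<g'<g$. Fix an integer $h\geq1$, put $a=\lfloor\tau n\rfloor$, and let $\mathbb P_0,\mathbb P_1$ be the laws with a change at $a$ and at $a+h$. Define
$$D_0=\min(|\hat\alpha-a|,h),\qquad D_1=\min(|\hat\alpha-a-h|,h).$$
Then $D_0+D_1\ge h$. For large $n$, summing (3.1) gives $\mathbb E_i[e^{g'D_i}]\le A'$ for $i=0,1$, where $A'$ does not depend on $h$. The two laws differ in $h$ coordinates, so the Cauchy–Schwarz inequality yields
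$$e^{g'h/2}e^{-Bh}\le\int\sqrt{e^{g'D_0}d\mathbb P_0\;e^{g'D_1}d\mathbb P_1}\le A'.$$
Letting $h\to\infty$ shows that $g'\le2B$. Hence $g\le2B$.

(b) By time reversal it suffices to treat the first line of (3.2). We construct a second setup for which Lemma 1 is tight.

*The second setup.* Here $0<\theta^0<\pi/2$. Consider the great circle
$$\gamma(\chi)=\frac{\sin(\theta^0+\chi)\sqrt{p_2}-\sin(\chi)\sqrt{p_1}}{\sin\theta^0}.$$
It satisfies $\gamma(-\theta^0)=\sqrt{p_1}$, $\gamma(0)=\sqrt{p_2}$ and $\langle\gamma(\chi),\gamma(\chi')\rangle=\cos(\chi-\chi')$. As the log-likelihood ratio is bounded, there is $0<z_0<\pi/2-\theta^0$ such that $\gamma(\chi)/\sqrt{p_2}$ lies between two positive constants for all $\chi\in[-\theta^0,z_0]$.

For $0\le\varepsilon<1-\tau$, let $x,y$ be given by (2.2) with $(w,h,\theta)=(\tau,\varepsilon,\theta^0)$. For $0\le z\le z_0$ put
$$\varepsilon'=\frac{(1-\tau-\varepsilon)\tan z}{\tan y+\tan z},\qquad\tau'=\tau+\varepsilon+\varepsilon'.$$
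Let $\vartheta'$ change at $\tau'$ from the density $\gamma(-y)^2$ to the density $\gamma(z)^2$. Its angle is $y+z$, and $(1-\tau')\tan z=\varepsilon'\tan y$. Define
$$E=2\tau b(x)+2\varepsilon b(y),\qquad E'=2(1-\tau')b(z)+2\varepsilon'b(y).$$
For $\varepsilon,z>0$, these equal $\Psi(\tau,\varepsilon,\theta^0)$ and $\Psi(1-\tau',\varepsilon',y+z)$.

*The choice of $z$.* Let $\Phi(\lambda)=f_{\vartheta,\vartheta'}(\lambda)-\lambda E-(1-\lambda)E'$. All log-likelihood ratios involved are uniformly bounded. Hence $\Phi$ extends smoothly to $[0,1]$, and $\Phi'(1/2)$ is continuous in $(\varepsilon,z)$.

On $(0,\tau]$, $(\tau,\tau']$ and $(\tau',1]$, the two setups are at angles $x$, $y$ and $z$. Therefore
$$\Phi(0)=-E',\qquad\Phi(1/2)=0,\qquad\Phi(1)=-E.$$
Moreover, $\Phi$ is strictly concave when $\tau'>\tau$, because the log-likelihood ratio on the middle interval is not constant.

If $\varepsilon=0$ and $z=z_0$, then $E=0$, so $\Phi'(1/2)>0$. By continuity, this persists at $z=z_0$ for all $\varepsilon$ below some $\varepsilon_1>0$. If $\varepsilon>0$ and $z=0$, then $E'=0$, so $\Phi'(1/2)<0$. For each $0<\varepsilon<\varepsilon_1$ we can thus choose $z\in(0,z_0)$ with $\Phi'(1/2)=0$. Then $\Phi\le0$ and $\Phi(0)<0$.

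*The lower bound.* For every $c>E$ we now have
$$\max_{0\le\lambda\le1}\{\Phi(\lambda)-\lambda(c-E)\}<0.$$
The events $A_n=\{\hat\alpha/n\ge\tau+\varepsilon\}$ and $A'_n=\{\hat\alpha/n\le\tau'-\varepsilon'\}$ cover the sample space. By Lemma 1, the sum $e^{nc}\mathbb P_\vartheta(A_n)+e^{nE'}\mathbb P_{\vartheta'}(A_n')$ grows exponentially. Its second term is at most $e^{o(n)}$, by (3.2) applied to $\vartheta'$. Hence $\mathbb P_\vartheta(A_n)\ge e^{-nc}$ for large $n$. Letting $c\downarrow E$ finishes the proof. □

**Proof of Theorem 7.** Clearly (iii) implies (i). To see that (i) implies (ii), apply Lemma 1 with $c=E(\vartheta,\varepsilon)$ and $c'=E(\vartheta',\varepsilon')$ to the events $\{d(\hat\tau,\tau)>\varepsilon\}$ and $\{d(\hat\tau,\tau')>\varepsilon'\}$. They cover the sample space by the triangle inequality.

Now assume (ii). The output of Algorithm 2 depends only on the finite sequence of cells, so it is measurable. Any two retained candidates satisfy $\tau_k'-\varepsilon'\le\tau_k+\varepsilon$. Hence $d(\hat\tau,\tau)\le\varepsilon$ for every retained candidate $(\vartheta,\varepsilon)$.

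Fix the true setup $\vartheta$ and $\varepsilon>0$. Let $\vartheta_n$ have the boundaries $\lfloor n\tau_k\rfloor/n$ and the true $\mu$-densities averaged over the cells. Put $\varepsilon_n=\varepsilon-1/n$. By martingale convergence, $\vartheta_n\to\vartheta$. Thus $(\vartheta_n,\varepsilon_n)$ is a candidate for large $n$, and $E_n:=E(\vartheta_n,\varepsilon_n)$ satisfies $\liminf E_n\ge E(\vartheta,\varepsilon)$. The sequence of cells has the same law under $\vartheta$ and $\vartheta_n$.

If $d(\hat\tau,\tau)>\varepsilon$, this candidate is not retained. Then some conflicting candidate $(\vartheta',\varepsilon')$, with $E'=E(\vartheta',\varepsilon')$, satisfies
$$\ell(\vartheta')+nE'\ge\ell(\vartheta_n)+nE_n.$$
Almost surely both log-likelihoods are then finite, and hence so is $f=f_{\vartheta_n,\vartheta'}$.

Let $\ell^*$ be the maximal log-probability of the observed cells over all segmentations with at most $2K_{\max}$ segments and all cell probabilities. The normalized geometric mean of $\vartheta_n$ and $\vartheta'$, with weights $\lambda$ and $1-\lambda$, is one such model. Both candidates have densities that are constant on the cells and boundaries on the grid, so the normalizing constant of this model is $e^{-nf(\lambda)}$. Therefore
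$$\begin{aligned}\ell^*&\ge\lambda\ell(\vartheta_n)+(1-\lambda)\ell(\vartheta')+nf(\lambda)\\&\ge\ell(\vartheta_n)+nE_n+n\{f(\lambda)-\lambda E_n-(1-\lambda)E'\}.\end{aligned}$$
Taking the supremum over $\lambda$ and using (ii) gives $\ell^*-\ell(\vartheta_n)\ge nE_n$.

A model that attains $\ell^*$ is determined by its table of cell counts per segment. There are at most $(n+1)^{2K_{\max}L_n}$ such tables, and each defines a probability distribution on sequences of cells. Summing over these sequences gives
$$\mathbb E\big[e^{\ell^*-\ell(\vartheta_n)}\big]\le(n+1)^{2K_{\max}L_n}=e^{o(n)}.$$
By Markov's inequality, $\mathbb P_\vartheta(d(\hat\tau,\tau)>\varepsilon)\le e^{-nE_n+o(n)}$, which proves (iii). □

**Proof of Corollary 8.** Set $E=0$ on setups whose number of segments is not $K$. This gives a continuous target. If one of the two exponents in (ii) vanishes, the condition follows by letting $\lambda$ tend to $0$ or $1$.

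So let $\vartheta,\vartheta'$ have $K$ segments, minimal lengths $\Delta,\Delta'$ and exponents $E,E'$. Suppose that $d:=d(\tau,\tau')>\varepsilon+\varepsilon'$. It suffices to show that $f_{\vartheta,\vartheta'}(1/2)\ge(E+E')/2$.

*Case 1: $d\ge\max(\Delta,\Delta')/2$.* One of the $K-1$ disjoint intervals $(\tau_k-\Delta/2,\tau_k+\Delta/2)$ contains no change point of $\vartheta'$, since otherwise $d<\Delta/2$. Applying (2.4) on this interval gives
$$f_{\vartheta,\vartheta'}(1/2)\ge\tfrac12\Psi\big(\Delta/2,\Delta/2,\angle(P_k,P_{k+1})\big)\ge E.$$
By symmetry, $f_{\vartheta,\vartheta'}(1/2)\ge E'$ as well.

*Case 2: $d<\max(\Delta,\Delta')/2$.* By symmetry, assume $\Delta\ge\Delta'$. After reversing time if necessary, $\tau_k'=\tau_k+d$ for some $k$. The intervals
$$(\tau_k-\Delta/4,\ \tau_k+\varepsilon]\qquad\text{and}\qquad(\tau_k'-\varepsilon',\ \tau_k'+\Delta'/4]$$
are disjoint. On the first, $\vartheta'$ is constant and $\vartheta$ changes only at $\tau_k$. On the second, $\vartheta$ is constant and $\vartheta'$ changes only at $\tau_k'$. By (2.4), they contribute at least $E/2$ and $E'/2$ to $f_{\vartheta,\vartheta'}(1/2)$.

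Theorem 7 now applies. □

# References

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 42*(3), 273–325.

Carlstein, E. (1988). Nonparametric change-point estimation. *The Annals of Statistics 16*(1), 188–197.

*Change-point detection with the shortest Hamiltonian path: Exact inference and optimal localisation in any dimension* (2026). arXiv:2612.23958.

Cover, T. M. and J. A. Thomas (2006). *Elements of Information Theory* (2nd ed.). Wiley.

Dandapanthula, S. and A. Ramdas (2025). Offline changepoint localization using a matrix of conformal p-values. *arXiv preprint*.

Dümbgen, L. (1991). The asymptotic behavior of some nonparametric change-point estimators. *The Annals of Statistics 19*(3), 1471–1495.

Feder, M. and N. Merhav (2002). Universal composite hypothesis testing: a competitive minimax approach. *IEEE Transactions on Information Theory 48*(6), 1504–1517.

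Friedman, J., T. Hastie, and R. Tibshirani (2000). Additive logistic regression: a statistical view of boosting. *The Annals of Statistics 28*(2), 337–407.

He, H., Q. Zhang, and V. Y. F. Tan (2020). Optimal change-point detection with training sequences in the large and moderate deviations regimes. *arXiv:2003.06511*.

Hinkley, D. V. (1970). Inference about the change-point in a sequence of random variables. *Biometrika 57*(1), 1–17.

Hore, R. and A. Ramdas (2026). Changepoint localization via nested exchangeability tests: from point estimates to confidence intervals. *arXiv:2611.07399*.

Kanrar, R., F. Jiang, and Z. Cai (2024). Model-free change-point detection using AUC of a classifier. *arXiv:2404.06995*.

Littlestone, N. and M. Warmuth (1986). Relating data compression and learnability. *Technical report, University of California, Santa Cruz*.

Londschien, M. (2019). Random forests and other non-parametric classifiers for multivariate change point detection. *Master Thesis, ETH Zurich*.

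Londschien, M., P. Bühlmann, and S. Kovács (2023). Random forests for change point detection. *Journal of Machine Learning Research 24*. arXiv:2205.04997.

Nussbaum, M. and A. Szkoła (2009). The Chernoff lower bound for symmetric quantum hypothesis testing. *The Annals of Statistics 37*(2), 1040–1057.

Puhalskii, A. and V. Spokoiny (1998). On large-deviation efficiency in statistical inference. *Bernoulli 4*(2), 203–272.

Qian, C., G. Wang, Z. Wang, and C. Zou (2024). Changepoint detection in complex models: Cross-fitting is needed. *arXiv:2411.07874*.

Yadav, A. K., C. Cadir, Y. Y. Shkel, and M. Gastpar (2026). Locally private parametric methods for change-point detection. *arXiv:2602.13619*.
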